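\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ha}{\hat a}
\newcommand{\hF}{\hat F}
\newcommand{\uq}{\underline{q}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Data-driven Newsvendor on a Fixed Distribution:\\ The Spectrum of Unavoidable Regrets and Its Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data-driven Newsvendor, an order is chosen using $n$ samples from an unknown demand distribution.
The worst-case regret ranges between $1/\sqrt n$ and $1/n$, depending on how flat the CDF is at the optimal order, and Sample Average Approximation (SAA) attains each of these rates.
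However, the lower bounds allow a different distribution for every $n$.
We determine which regrets are unavoidable when one distribution must remain hard as the data grow.
First, we characterize the unavoidable regret curves up to logarithmic factors.
Their spectrum ends at $n^{-1/2}4^{-(1+o(1))\sqrt{\log_2 n}}$, a threshold attained by a rounding rule and missed by SAA.
Second, the spectrum collapses for distributions with finitely many modes: no rate polynomially slower than $1/n$ is unavoidable.
On the flat distributions usually regarded as hard, the optimal exponent is twice that of SAA.
Third, for general stochastic convex optimization in $d$ dimensions, the spectrum ends at $n^{-1/2}2^{-\Theta(\sqrt{(\log n)/d})}$.

\textbf{Keywords}: Newsvendor, learning curves, universal rates, stochastic convex optimization
\end{abstract}

\section{Introduction}

A decision-maker who learns from data usually faces one unknown distribution $F$ and a growing number of samples from it.
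Let $L(a)=\bE_{Z\sim F}[\ell(a,Z)]$ be the expected loss of action $a$, and let $a^*$ minimize it.
An algorithm maps $n$ IID samples to an action $\ha_n$, possibly at random, and has expected regret $r_n=\bE[L(\ha_n)]-L(a^*)$.
In the Newsvendor problem, $a$ is an order, $Z$ is a demand, and
\[
\ell(a,Z)=q\max\{Z-a,0\}+(1-q)\max\{a-Z,0\}
\]
for a known critical quantile $q\in(0,1)$.
The SAA algorithm orders the empirical $q$-quantile.

\citet{CM} unify the analyses of this problem that followed \citet{LRS}.
They call $F$ \emph{$(\beta,\gamma,\zeta)$-clustered} if
\begin{equation}\label{eq:clustered}
|a-a^*|\le\tfrac1\gamma|F(a)-q|^{\frac1{\beta+1}}\qquad\text{whenever }|a-a^*|\le\zeta,
\end{equation}
and prove that the minimax regret on this class is $\Theta(n^{-\frac{\beta+2}{2\beta+2}})$, attained by SAA.
Their motivating question is which distributions are hard to learn, and their answer is those whose CDF is flat near $a^*$.

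As they point out, the distributions in their lower bound change with $n$.
The bound therefore does not say whether any distribution stays hard, or whether a flat distribution is hard for algorithms other than SAA.
This paper answers both questions.

\subsection{Existing and New Results}

We measure an algorithm by $R_n=\sup_{m\ge n}r_m$, the regret it guarantees on $F$ once it has at least $n$ samples.
This is the inverse of its sample complexity on $F$.
The supremum rules out lucky guesses: an algorithm that ignores the data and sweeps through finer and finer grids has $r_n=O(1/n)$ infinitely often on every distribution on $[0,1]$.

\begin{definition}
A positive sequence $(\rho_n)$ is \emph{unavoidable} on a class of distributions if, for every algorithm, there are one distribution in the class and a constant $c>0$ such that $R_n\ge c\rho_n$ for all $n$.
\end{definition}

The unavoidable sequences turn out to be described by the following functions.

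\begin{definition}
Given $n_1\le n_2\le\cdots$ in $\{1,2,\ldots\}\cup\{\infty\}$, the associated \emph{staircase} is
\[
S(n)=\sup\left\{\frac{2^{-i}}{\sqrt{n_i}}: n_i\ge n\right\},\qquad\text{where }\sup\emptyset=0 .
\]
\end{definition}

Our first result (Corollary~\ref{cor:char}) is that a sequence $\rho_n\ge n^{-3}$ is unavoidable if and only if it lies below a staircase, up to logarithmic factors.
Informally, a distribution can be hard at any sample sizes $n_1,n_2,\ldots$, but on the $i$'th occasion it can force only a $2^{-i}$ fraction of the minimax regret.
Table~\ref{tab:results} gives the resulting threshold together with our other results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|l|}
\hline
Class & Previous upper bound & Threshold for unavoidability & Theorems\\ \hline
All distributions & $o(n^{-1/2})$ & $n^{-1/2}\,4^{-(1+o(1))\sqrt{\log n}}$ & \ref{thm:round}, \ref{thm:lower}(a)\\ \hline
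Clustered, $\beta<\infty$ & $O(n^{-\frac{\beta+2}{2\beta+2}})$ & $n^{-\frac{\beta+2}{2\beta+2}}$ & \ref{thm:lower}(b)\\ \hline
Finitely many modes & $o(n^{-1/2})$ & $n^{-1+o(1)}$ & \ref{thm:spacing}(a), \ref{thm:lower}(c)\\ \hline
\quad and flatness $\beta\in(0,\infty)$ & $n^{-\frac{\beta+2}{2\beta+2}+o(1)}$ & $n^{-\frac{\beta+2}{\beta+1}+o(1)}$ & \ref{thm:spacing}(b), \ref{thm:lower}(d)\\ \hline
Convex programs in $\mathbb R^d$ & $o(n^{-1/2})$ & $n^{-1/2}\,2^{-\Theta(\sqrt{(\log n)/d})}$ & \ref{thm:convex}\\ \hline
\end{tabular}
\caption{Regret on a fixed instance. The $o(n^{-1/2})$ bounds follow from \citet{HJ}, and the other previous bounds from \citet{CM}. Our lower bounds hold for all $n$. Our upper bounds hold for all large $n$ in row 4, and for infinitely many $n$ in rows 1, 3 and 5.}
\label{tab:results}
\end{table}

Row 2 shows that every rate of \citet{CM} with $\beta<\infty$ can be forced by a single distribution, and row 1 shows that $1/\sqrt n$ cannot.
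Row 3 shows that forcing any of their rates with $\beta>0$ takes infinitely many modes.
Row 4 covers their example whose density is proportional to $|a-a^*|^\beta$.
There, an algorithm that does not know $\beta$ attains the square of SAA's regret, up to a factor $n^{o(1)}$.

\paragraph{Technical highlights.}
Our Newsvendor algorithms choose a point in a confidence interval for $a^*$.
The first chooses the point with the shortest binary expansion.
Its possible outputs lie along a path determined by $F$ alone, and this path defines the staircase.
The second chooses the largest gap between consecutive samples.
It exploits the fact that $n$ samples locate a quantile to within probability mass $1/\sqrt n$, but reveal the shape of $F$ down to mass about $1/n$.
Our main lower bound makes the shape useless by placing flat stretches of the CDF along a Cantor set.

\paragraph{High-level takeaway.}
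Flatness makes a distribution hard for SAA (Proposition~\ref{prop:rank}).
For other algorithms, a single flat point marks where the optimum is.
A distribution stays hard when there are competing flat stretches at scale after scale.

\subsection{Further Related Work}

\paragraph{Data-driven Newsvendor.}
\citet{LHKU} bound the expected regret of SAA, and \citet{BMo} find the exact minimax relative regret.
\citet{BMu} and \citet{LYZZ} prove lower bounds under a positive density, using one prior for all $n$.
Our lower bounds borrow from \citet{CM} the device of moving mass between two end atoms.

\paragraph{Learning theory.}
Rates for a fixed distribution are called individual or universal rates \citep{AL,BHMHY}.
The optimal universal rate is $o(n^{-1/2})$ for many classification problems \citep{HM}, for pricing with bounded values \citep{HKMV}, and for stochastic convex optimization \citep{HJ}.
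In this framework a lower bound needs to hold only for infinitely many $n$, whereas we require all $n$.
Nesting two-point tests along a binary tree is a standard technique there, and we use it too.

\paragraph{Origins of the algorithmic ideas.}
Choosing the simplest value in a confidence interval goes back to \citet{Cover}, and our count of hard sample sizes is a halving argument in the style of \citet{Lit}.
\citet{Deh} relates the largest sample spacing to the minimum of the density.
\citet{BKK} move multi-secretary thresholds onto gaps of a known distribution.
Section~\ref{sec:convex} uses the center-of-gravity method \citep{Levin,Newman}, with sets padded by a ball as in \citet{LLS}.

\section{Preliminaries}

We write $\log$ for the base-2 logarithm, and let $\uq=\min\{q,1-q\}$.
Demands and orders lie in $[0,1]$.
Let $Q(p)=\inf\{a:F(a)\ge p\}$ and $a^*=Q(q)$.
We use the standard identities \citep[see][Section 2]{CM}
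\begin{align}
L(a)-L(a^*)&=\int_{a^*}^a(F(z)-q)\,dz,\label{eq:regret}\\
r_n&=\int_0^{a^*}(q-F(z))\Pr[\ha_n\le z]\,dz+\int_{a^*}^1(F(z)-q)\Pr[\ha_n>z]\,dz.\label{eq:expected}
\end{align}
In particular, regret never exceeds 1.
For a fixed $F$ with $L(a^*)>0$, additive and multiplicative regrets differ by a constant factor, so we treat only the former.

Following \citet{CM}, let
\[
\Delta(u)=\max\{Q(q+u)-a^*,\ a^*-Q(q-u)\}\qquad(0\le u<\uq),
\]
and put $\Delta(u)=1$ for $u\ge\uq$.
Every $z$ strictly between $a^*$ and $Q(p)$ has $|F(z)-q|\le|p-q|$, so \eqref{eq:regret} gives
\begin{equation}\label{eq:quantile}
L(Q(p))-L(a^*)\le|p-q|\,\Delta(|p-q|).
\end{equation}

Let $\hF$ be the empirical CDF, and let $\eps_n=\sqrt{2\ln(3n)/n}$, which decreases in $n$.
The DKW inequality $\Pr[\sup_z|\hF(z)-F(z)|>\eps]\le2e^{-2n\eps^2}$ \citep{Massart} shows that
\begin{equation}\label{eq:dkw}
\sup_z|\hF(z)-F(z)|\le\eps_n
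\end{equation}
with probability at least $1-n^{-4}$.

\paragraph{Assumptions on distributions.}
We say $F$ has \emph{finitely many modes} if finitely many points cut $[0,1]$ into open intervals on each of which $F$ is convex or concave.
This allows any piecewise monotone density, which may vanish or be unbounded, together with finitely many atoms.
We say $F$ has \emph{flatness} $\beta\in(0,\infty]$ if $\Delta(u)=u^{\frac1{\beta+1}+o(1)}$ as $u\to0$.
Exponents at $\beta=\infty$ are read as limits.
Neither property is assumed unless stated.

\section{Upper Bounds for Arbitrary Distributions}

The \emph{rounding rule} bisects $[0,1]$.
At the midpoint $x$ of the current interval, it keeps the right half if $\hF(x)<q-2\eps_n$ and the left half if $\hF(x)>q+2\eps_n$.
Otherwise it stops and orders $x$.
If it never stops, it orders the limit point.

\begin{theorem}\label{thm:round}
For every distribution there is a staircase $S$ such that the rounding rule satisfies
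\[
R_n\le18\,S(n)\sqrt{\log(1/S(n))}+n^{-4}\qquad\text{for all }n,
\]
where the first term is $0$ if $S(n)=0$. Moreover, every staircase has the following properties.
\begin{enumerate}
\item[(i)] For each $\kappa\in(0,2)$, we have $S(n)\le n^{-1/2}2^{-\kappa\sqrt{\log n}}$ for infinitely many $n$.
\item[(ii)] For each integer $\lambda\ge1$, at most $\lambda^2$ powers of two $n$ have $S(n)>2^{-\lambda}/\sqrt n$.
\end{enumerate}
\end{theorem}

Property (i) gives the sharp constant in Table~\ref{tab:results}.
Property (ii) is non-asymptotic, and shows that an improvement of this form holds at most scales.
For example, $\lambda\approx\sqrt k/10$ excludes about one percent of the sample sizes $2,4,\ldots,2^k$.

\begin{proof}
\emph{The staircase of $F$.}
Run bisection on the true CDF, keeping the right half if $F(x)<q$ and the left half otherwise.
Let $x_1,x_2,\ldots$ be the midpoints.
Each closed interval kept contains $a^*$, so $|x_i-a^*|\le2^{-i}$.
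Define
\[
s_i=|F(x_i)-q|,\qquad t_i=\min_{j\le i}s_j,\qquad n_i=\sup\{m:t_i\le3\eps_m\}.
\]
The last set contains $m=1$.
The $n_i$ are nondecreasing, and $n_i=\infty$ exactly when $t_i=0$.
Let $S$ be their staircase.
By \eqref{eq:regret}, the regret of $x_i$ is at most $2^{-i}s_i$.

Now run the rule on $m$ samples satisfying \eqref{eq:dkw}.
Whenever it moves on from $x$, we have $|F(x)-q|>\eps_m$ and the move agrees with the true bisection.
If it never stops, it orders $a^*$.
If it stops at $x_i$, then $s_i\le3\eps_m$ and $s_j>\eps_m$ for all $j<i$.
Hence $n_i\ge m$ and $s_i\le3t_i$.

The regret is therefore zero if $n_i=\infty$.
Otherwise let $y=2^{-i}/\sqrt{n_i}\le S(m)$.
Since $3n_i\le y^{-2}$, the regret is at most
\[
3\cdot2^{-i}t_i\le9\cdot2^{-i}\eps_{n_i}=9y\sqrt{2\ln(3n_i)}\le18y\sqrt{\log(1/y)}.
\]
The last expression increases on $(0,1/2]$, and $S\le1/2$ is nonincreasing.
Adding the failure probability $m^{-4}$ and taking the supremum over $m\ge n$ proves the bound.

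\emph{Property (i).}
Suppose it fails for all large $n$.
Then $S$ is positive, so all $n_i$ are finite and $u_i=\sqrt{\log n_i}\to\infty$.
At $n=n_i+1$ we have $S(n)\le2^{-i-1}/\sqrt{n_{i+1}}$ and $\log n\le u_i^2+1$.
Thus, for large $i$,
\[
i+1+\tfrac12u_{i+1}^2\le\tfrac12(u_i^2+1)+\kappa(u_i+1).
\]
Fix $\kappa'\in(\kappa,2)$.
For large $i$ this gives $u_{i+1}^2\le u_i^2+2\kappa'u_i-2i$, and so $u_{i+1}\le u_i+\kappa'-i/u_i$ by concavity of the square root.
The positive numbers $v_i=u_i/i$ then satisfy
\[
v_{i+1}\le v_i+\frac{\kappa'-v_i-1/v_i}{i+1}\le v_i-\frac{2-\kappa'}{i+1}.
\]
This is impossible because the harmonic series diverges.

\emph{Property (ii).}
If $S(2^k)>2^{-\lambda-k/2}$, then some $i<\lambda$ has $\log n_i-2(\lambda-i)<k\le\log n_i<\infty$.
There are at most $\sum_{i=1}^{\lambda-1}2(\lambda-i)\le\lambda^2$ such integers $k$.
\end{proof}

\section{Upper Bounds under Finitely Many Modes}

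Let $Z_{(1)}\le\cdots\le Z_{(n)}$ be the sorted samples.
The \emph{window} is the set of indices $j$ with $|j/n-q|\le2\eps_n$.
The \emph{spacing rule} finds an index $j$ in the window that maximizes $Z_{(j+1)}-Z_{(j)}$.
If this spacing exceeds $(\ln n)^2/n$, it orders $Z_{(j)}$.
Otherwise it makes the SAA order $Z_{(\lceil qn\rceil)}$.
For the finitely many $n$ at which the window is not contained in $\{1,\ldots,n-1\}$, it also uses SAA.

\begin{theorem}\label{thm:spacing}
Let $F$ have finitely many modes. The spacing rule satisfies the following.
\begin{enumerate}
\item[(a)] For every $\delta>0$, we have $R_n\le n^{-1+\delta}$ for infinitely many $n$.
\item[(b)] If $F$ has flatness $\beta\in(0,\infty]$, then $R_n\le n^{-\frac{\beta+2}{\beta+1}+o(1)}$.
\item[(c)] If $\Delta(u)=O(u)$, then $R_n=O(1/n)$.
\end{enumerate}
\end{theorem}

For $0<\beta<\infty$, part (b) makes the cumulative regret $\sum_{n\le T}r_n$ bounded, while that of SAA can grow as $T^{\beta/(2\beta+2)}$.
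There is no conflict with the minimax lower bound of \citet{CM}, because the convergence is not uniform over a clustered class.
The cost in the worst case is small.
With probability at least $1-n^{-4}$, both of our rules keep $|F-q|\le3\eps_n$ strictly between their order and $a^*$.
By \eqref{eq:clustered} and \eqref{eq:regret}, both are minimax-optimal on every clustered class up to a logarithmic factor.

\begin{proof}
\emph{Shape of $Q$.}
The values and left limits of $F$ at its cut points split $(0,1)$ into finitely many intervals.
On each, $Q$ is constant or is the inverse of an increasing convex or concave function.
Hence, for some $u_0\in(0,\uq/2)$, each of the nondecreasing functions $D_\pm(u)=|Q(q\pm u)-a^*|$ is concave or convex on $(0,2u_0)$.
In the concave case its slope over $[u,v]$ is at most $D_\pm(u)/u$.
In the convex case its slopes on $(0,u_0]$ are bounded.
So there is $B\ge1$ such that $g(u)=B+\Delta(u)/u$ satisfies
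\begin{equation}\label{eq:shape}
D_\pm(v)-D_\pm(u)\le(v-u)g(u)\quad\text{and}\quad g(v)\le2g(u)\qquad(0<u\le v\le u_0).
\end{equation}
The second inequality follows from the first, which gives $\Delta(v)/v\le g(u)$.

\emph{A good event.}
Write $Z_i=Q(U_i)$ with $U_i$ uniform on $(0,1)$, and let $h=h_n=4\ln n/n$.
Take $n$ large enough that $2h\le\eps_n\le u_0/4$.
Let $E$ be the event that:
\begin{itemize}
\item $|U_{(j)}-j/n|\le\eps_n$ for all $j$;
\item $U_{(j+1)}-U_{(j)}\le h$ for all $j<n$;
\item at most $24\ln n$ of the $U_i$ lie in $[q-h,q+h]$.
\end{itemize}
These fail with probabilities at most $n^{-4}$ (DKW), $n(1-h)^n\le n^{-3}$ (union bound), and $n^{-8}$ (Chernoff, with mean $8\ln n$).
On $E$, every $j$ in the window has $|U_{(j)}-q|\le3\eps_n$.
The SAA index lies in the window, so \eqref{eq:quantile} gives
\begin{equation}\label{eq:crude}
r_n\le3\eps_n\Delta(3\eps_n)+3n^{-3}.
\end{equation}

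\emph{Locating the largest spacing.}
We claim that for every $u\in[h,u_0]$,
\begin{equation}\label{eq:key}
g(h)\ge60(\ln n)^2g(u)\quad\Longrightarrow\quad r_n\le2u\,\Delta(2u)+3n^{-3}.
\end{equation}
Assume the hypothesis and $E$.
At most $25\ln n$ intervals $[U_{(j)},U_{(j+1)}]$ meet $[q-h,q+h]$, and they cover it.
Their indices satisfy $|j/n-q|\le\eps_n+2h$, so they lie in the window.
The corresponding demand spacings sum to at least $Q(q+h)-Q(q-h)\ge\Delta(h)$.
Since $g(u)\ge B\ge1$, the largest spacing in the window is at least
\[
\frac{h(g(h)-B)}{25\ln n}\ge\frac{59}{25}\,h\,g(u)\ln n>\max\left\{2hg(u),\frac{(\ln n)^2}n\right\}.
\]
On the other hand, suppose $j$ is in the window and $|U_{(j)}-q|>2u$.
Then $U_{(j)}$ and $U_{(j+1)}$ lie on the same side of $q$, at distances in $(u,u_0]$.
By \eqref{eq:shape}, that spacing is at most $2hg(u)$.
The rule therefore orders some $Q(U_{(j)})$ with $|U_{(j)}-q|\le2u$, and \eqref{eq:quantile} proves \eqref{eq:key}.

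\emph{Part (a).}
Fix $\delta\in(0,1/2)$ and let $u_n=n^{-1+\delta}$.
As $\delta$ is arbitrary, it suffices to show $R_n\le3u_n$ infinitely often.

Suppose first that $g(h_n)\ge480(\ln n)^2g(u_n)$ for infinitely many $n$, and take such an $n$.
For $n\le m\le n^2$, \eqref{eq:shape} gives $g(h_m)\ge g(h_n)/2\ge60(\ln m)^2g(u_n)$.
So $r_m\le2u_n+3n^{-3}$ by \eqref{eq:key}.
For $m>n^2$, \eqref{eq:crude} gives $r_m=O(\sqrt{\ln n}/n)$.
Thus $R_n\le3u_n$ when $n$ is large.

Otherwise, $g(h_n)<480(\ln n)^2g(u_n)$ for all large $n$.
Let $\kappa=\limsup_{u\to0}\ln g(u)/\ln(1/u)$, which lies in $[0,1]$.
For $u\in[h_n,h_{n-1}]$ we have $g(u)\le2g(h_n)$ and $\ln(1/u)\sim\ln n$.
Therefore
\[
\kappa\le\limsup_n\frac{\ln g(h_n)}{\ln n}\le\limsup_n\frac{\ln g(u_n)}{\ln n}\le(1-\delta)\kappa .
\]
Hence $\kappa=0$, so $\Delta(u)\le u^{1-o(1)}$.
Then \eqref{eq:crude} gives $R_n\le n^{-1+o(1)}$.

\emph{Part (b).}
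Here $g(u)=u^{-\beta/(\beta+1)+o(1)}$.
For any fixed $\delta\in(0,1/2)$, the hypothesis of \eqref{eq:key} therefore holds with $u=n^{-1+\delta}$ for all large $n$.
This gives $r_n\le n^{-(1-\delta)\frac{\beta+2}{\beta+1}+o(1)}$, and we let $\delta\to0$.

\emph{Part (c).}
Here $g$ is bounded, so $Q$ is Lipschitz on $[q-u_0,q+u_0]$.
On $E$, every spacing in the window is $O(h)$, so the rule agrees with SAA for large $n$.
By \eqref{eq:quantile}, SAA has expected regret $O(\bE[(U_{(\lceil qn\rceil)}-q)^2])=O(1/n)$.
\end{proof}

\section{Lower Bounds}

We now match these upper bounds.
In each part below, the distribution may depend on the algorithm but not on the sample size.

\begin{theorem}\label{thm:lower}
Fix any algorithm. The constants $c,\gamma,\zeta>0$ below depend only on $q$ and $\beta$.
\begin{enumerate}
\item[(a)] For every staircase $S$, some distribution has $R_{n_i}\ge c\,2^{-i}/(i^2\sqrt{n_i})$ for all finite $n_i$. Consequently $R_n\ge c\,S(n)/\log^2(1/S(n))$ whenever $S(n)>0$.
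\item[(b)] For every $\beta\in[0,\infty)$, some $(\beta,\gamma,\zeta)$-clustered distribution has $R_n\ge c\,n^{-\frac{\beta+2}{2\beta+2}}$ for all $n$.
\item[(c)] Some distribution with finitely many modes has $R_n\ge c/n$ for all $n$.
\item[(d)] For every $\beta\in(0,\infty)$, some distribution with finitely many modes and flatness $\beta$ has $R_n\ge c\,n^{-\frac{\beta+2}{\beta+1}}$ for all $n$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) use a one-parameter family.
Let $H:[0,1)\to[-\uq/4,\uq/4]$ be nondecreasing and right-continuous.
For $|\theta|\le\uq/4$, define a distribution on $[0,1]$ by
\[
F_\theta(z)=q-\theta+H(z)\qquad(0\le z<1).
\]
Changing $\theta$ only moves mass between the atoms at $0$ and $1$, each of which has mass at least $\uq/2$.
So $\mathrm{KL}(F_\theta\|F_{\theta'})\le\chi^2(F_\theta\|F_{\theta'})\le4(\theta-\theta')^2/\uq$.
By Pinsker's inequality, the laws of $n$ samples satisfy
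\begin{equation}\label{eq:tv}
\mathrm{TV}(F_\theta^n,F_{\theta'}^n)\le|\theta-\theta'|\sqrt{2n/\uq}.
\end{equation}
Given positive integers $N_i$ with $N_{i+1}\ge9N_i$, let $s_i=\uq/(9\sqrt{N_i})$.
Then $\sum_{j>i}s_j\le s_i/2$ and $\sum_js_j\le\uq/6$.
The \emph{nodes of level $i$} are the $2^{i-1}$ numbers $\sum_{j<i}\sigma_js_j$ with $\sigma_j=\pm1$.

\begin{lemma}\label{lem:tree}
Suppose that for every $i$ and every node $x$ of level $i$, there is an interval of length $l_i$ on which $|H-x|\le s_i/4$.
Then for every algorithm there are signs $\sigma_i$ such that, under $F_\theta$ with $\theta=\sum_i\sigma_is_i$, we have $r_{N_i}\ge l_is_i/24$ for all $i$.
\end{lemma}

\begin{proof}
We choose the signs in order.
Given $\sigma_1,\ldots,\sigma_{i-1}$, let $x=\sum_{j<i}\sigma_js_j$, let $I$ be its interval, and let $z_0$ be the midpoint of $I$.
Run the algorithm on $N_i$ samples from $F_x$.
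Set $\sigma_i=+1$ if $\Pr[\ha_{N_i}\le z_0]\ge1/2$, and $\sigma_i=-1$ otherwise.

Whatever the later signs are, $\sigma_i(\theta-x)\in[s_i/2,3s_i/2]$.
So \eqref{eq:tv} gives $\mathrm{TV}(F_\theta^{N_i},F_x^{N_i})\le1/6$.
If $\sigma_i=+1$, then under $F_\theta$ the order is at most $z_0$ with probability at least $1/3$.
Also $F_\theta-q\le-s_i/4$ on $I$, so $a^*$ lies to the right of $I$.
By \eqref{eq:regret}, such an order has regret at least $(l_i/2)(s_i/4)$.
The case $\sigma_i=-1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given weights $w_i>0$ summing to 1, consider the distribution that puts mass $2^{1-i}w_i$ on each node of level $i$.
Let $H_w$ be its right-continuous quantile function.
It equals each node of level $i$ on an interval of length $2^{1-i}w_i$, so Lemma~\ref{lem:tree} applies with $l_i=2^{1-i}w_i$.

\emph{Part (a).}
Round each finite $n_i$ up to a power of 9.
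List the distinct results as $N_1<N_2<\cdots$, adding larger powers of 9 if the list is finite.
If $n_i$ is rounded to $N_j$, then $j\le i$ and $n_i\le N_j<9n_i$.
Take $H=H_w$ with $w_j=1/(j(j+1))$.
Then
\[
R_{n_i}\ge r_{N_j}\ge\frac{2^{1-j}s_j}{24j(j+1)}\ge\frac{c\,2^{-i}}{i^2\sqrt{n_i}}.
\]
For the second claim, let $i$ be the least index with $n_i\ge n$.
Then $R_n\ge R_{n_i}$, $S(n)=2^{-i}/\sqrt{n_i}$, and $i\le\log(1/S(n))$.

\emph{Part (b).}
Let $b=\lceil4^{\beta+1}\rceil$, $\alpha=b^{-1/(\beta+1)}\le1/4$, and $N_i=b^{2i}$.
Take $H=H_w$ with $w_i=(1-2\alpha)(2\alpha)^{i-1}$.
Lemma~\ref{lem:tree} gives
\[
r_{N_i}\ge c(\alpha/b)^i=cN_i^{-\frac{\beta+2}{2\beta+2}}.
\]
Every interval $[n,b^2n]$ contains some $N_i$, which gives the bound on $R_n$.

It remains to verify \eqref{eq:clustered}.
The nodes whose signs begin with $\sigma_1,\ldots,\sigma_i$ have total mass $2^{-i}\sum_{j>i}w_j=\alpha^i$.
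Any other node has a sign string that, at a first position $k\le i$, either has ended or differs from $\sigma$.
Its distance from $\theta$ is then at least $s_k/2\ge s_i/2$.
So $\{z\in[0,1):|F_\theta(z)-q|<s_i/2\}$ has length at most $\alpha^i$.

Take $a\in[0,1)$ and let $u=|F_\theta(a)-q|$.
Since $|F_\theta-q|\le u$ strictly between $a$ and $a^*$, we have $|a-a^*|\le\alpha^i$ whenever $u<s_i/2$.
If $u=0$, then $a=a^*$.
Otherwise, the least $i\ge0$ with $u\ge s_{i+1}/2$ gives
\[
|a-a^*|\le\alpha^i=\alpha^{-1}(9s_{i+1}/\uq)^{\frac1{\beta+1}}\le\alpha^{-1}(18u/\uq)^{\frac1{\beta+1}}.
\]
For $a\notin[0,1)$ we have $|F_\theta(a)-q|\ge\uq$.
Thus \eqref{eq:clustered} holds with $\gamma=\alpha(\uq/18)^{1/(\beta+1)}$ and $\zeta=\uq^{1/(\beta+1)}/\gamma$.

\emph{Part (c).}
Take $H(z)=\uq(2z-1)/4$ and $N_i=9^i$.
Then $F_\theta$ is linear on $(0,1)$.
Lemma~\ref{lem:tree} applies with $l_i=s_i/\uq$, giving $r_{N_i}\ge c/N_i$ and hence the bound on $R_n$.

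\emph{Part (d).}
Let $I_0=[0,1]$, and let $I_{i+1}$ be either the second or the fourth fifth of $I_i$.
Let $a^*$ be the common point of these closed intervals.
Put density $f=\frac12\uq\,5^{-i\beta}$ on $I_i\setminus I_{i+1}$.
Divide the remaining mass between atoms at $0$ and $1$ so that $F(a^*)=q$.
The density is monotone on each side of $a^*$ and is within constant factors of $|z-a^*|^\beta$.
So $F$ has optimum $a^*$, finitely many modes, and flatness $\beta$.

Let $p_i=5^{-i(\beta+1)}$.
Two such distributions that share $I_i$ have the same density outside $I_i$.
Each has continuous mass at most $p_i$ on $I_i$, and their corresponding atoms differ by at most $p_i$.
Their total variation distance is thus at most $2p_i$ for one sample, and at most $1/6$ for $N_i=\lfloor1/(12p_i)\rfloor$ samples.

Choose $I_1$ and $I_2$ arbitrarily.
For $i\ge2$, run the algorithm on $N_i$ samples from any distribution sharing $I_i$.
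Its order falls on one side of the midpoint of $I_i$ with probability at least $1/2$.
Choose $I_{i+1}$ on the other side.
Under the final distribution, with probability at least $1/3$, the order is then separated from $a^*$ by an interval of length $5^{-i}/10$ with density $\frac12\uq\,5^{-i\beta}$.
By \eqref{eq:regret},
\[
r_{N_i}\ge\frac13\cdot\frac{\uq\,5^{-i(\beta+2)}}{400}\ge cN_i^{-\frac{\beta+2}{\beta+1}}.
\]
The ratios $N_{i+1}/N_i$ are bounded, which gives the bound on $R_n$.
\end{proof}

Theorems~\ref{thm:round} and~\ref{thm:lower}(a) combine into the characterization announced in the Introduction.

\begin{corollary}\label{cor:char}
Consider the class of all distributions on $[0,1]$, and let $\rho_n\ge n^{-3}$.
\begin{enumerate}
\item[(i)] If $(\rho_n)$ is unavoidable, then $\rho_n=O(S(n)\sqrt{\log n})$ for some staircase $S$.
\item[(ii)] If $\rho_n=O(S(n)/\log^2n)$ for some staircase $S$, then $(\rho_n)$ is unavoidable.
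\item[(iii)] The rate $n^{-1/2}2^{-\kappa\sqrt{\log n}}$ is unavoidable if $\kappa>2$, and is not unavoidable if $\kappa<2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the definition to the rounding rule and use Theorem~\ref{thm:round}.
For (ii), use Theorem~\ref{thm:lower}(a).
In both cases $\rho_n\ge n^{-3}$ forces $\log(1/S(n))=O(\log n)$.

For (iii), take $n_i=2^{i^2}$.
The least $i$ with $n_i\ge n$ is at most $\sqrt{\log n}+1$, so Theorem~\ref{thm:lower}(a) gives
\[
R_n\ge c\,n^{-1/2}\,4^{-\sqrt{\log n}}/\log(2n).
\]
This settles $\kappa>2$.
For $\kappa<2$, apply Theorem~\ref{thm:round}(i) with an exponent between $\kappa$ and 2.
\end{proof}

The upper bound in (iii) cannot hold for all large $n$.
If the $n_i$ grow fast enough, Theorem~\ref{thm:lower}(a) exceeds any prescribed $o(n^{-1/2})$ rate along a subsequence.

We next show that SAA attains none of our improvements.
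Call an algorithm \emph{rank-based} if it orders $Z_{(K)}$ for a possibly random index $K$ that is independent of the samples.
This includes SAA and the randomized minimax policy of \citet{BMo}.

\begin{proposition}\label{prop:rank}
Suppose $Q(q\pm u)=\frac12\pm D(u)$ for small $u>0$. Every rank-based algorithm has
\[
r_n=\Omega\big(n^{-\frac{\beta+2}{2\beta+2}}\big)\ \text{ if }D(u)=u^{\frac1{\beta+1}},\ \beta<\infty,
\qquad
r_n=\Omega\Big(\frac1{\sqrt n\,\log^2n}\Big)\ \text{ if }D(u)=\frac1{\ln(1/u)}.
\]
\end{proposition}

Both examples can be completed to distributions with finitely many modes.
The second has flatness $\infty$, so the spacing rule has regret at most $n^{-1+o(1)}$ on it.

\begin{proof}
We have $\Pr[\ha_n\le z]=\varphi(F(z))$, where $\varphi(p)=\Pr[\Bin(n,p)\ge K]$.
Let $s=\uq/(9\sqrt n)$.
For $|p-q|\le s$, Pinsker's inequality gives $|\varphi(p)-\varphi(q)|\le s\sqrt{n/\uq}\le1/6$.
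So on this range either $\varphi\ge1/3$ throughout or $1-\varphi\ge1/3$ throughout.
Restricting the corresponding integral in \eqref{eq:expected} to $s/2\le|F(z)-q|\le s$ gives $r_n\ge\frac s6(D(s)-D(s/2))$ for large $n$.
\end{proof}

\section{Stochastic Convex Optimization}\label{sec:convex}

The threshold in Corollary~\ref{cor:char}(iii) has a counterpart in every dimension.
An instance now consists of a known compact convex set $X\subset\mathbb R^d$ of diameter at most 1, and an unknown convex function $L$ on $X$.
A query at $x\in X$ returns a random vector of norm at most 1 whose conditional mean is a subgradient of $L$ at $x$.
The algorithm makes at most $n$ queries and outputs a point of $X$.
We define $r_n$, $R_n$ and unavoidability as before, and let $L^*=\min_XL$.

\begin{theorem}\label{thm:convex}
Fix $d\ge1$. The rate $n^{-1/2}\,2^{-\kappa\sqrt{(\log n)/d}}$ is unavoidable if $\kappa>2$, and is not unavoidable if $\kappa\le1/6$.
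\end{theorem}

Thus, in fixed dimension, the $o(n^{-1/2})$ rate of \citet{HJ} can be nearly tight only along a subsequence of sample sizes.

\begin{proof}
\emph{Lower bound.}
Take $d$ Newsvendor products with independent demands and add their losses.
Dividing orders by $\sqrt d$ and the loss by $d$ gives an instance as above.
One fresh demand vector answers one query, so it suffices to consider algorithms that see $n$ demand vectors.

Let $N_i=2^{\lceil i^2/d\rceil+4i}$, and assign level $i$ to product $i\bmod d$.
Each product has its own parameter, namely the sum of $\sigma_is_i$ over its levels.
It also has its own function $H_w$, built from those levels with weight $1/(j(j+1))$ on the $j$'th.

Choose the signs as in Lemma~\ref{lem:tree}.
At step $i$, truncate all $d$ parameters to the levels below $i$, and inspect the order for the product that owns level $i$.
The final and truncated parameter vectors are within Euclidean distance $3s_i/2$.
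KL divergence adds over products, so the total variation bound of $1/6$ still holds.
The other products contribute nonnegative regret, and we obtain $r_{N_i}\ge c_d\,2^{-i/d}/(i^2\sqrt{N_i})$.

For $N_{i-1}<n\le N_i$, we have $i\le\sqrt{d\log n}+1$ and $\log(N_i/n)\le2i/d+5$.
Hence $R_n\ge c_d'\,n^{-1/2}2^{-2\sqrt{(\log n)/d}}/\log(2n)$.

\emph{Padded sublevel sets.}
We turn to the upper bound, where $n$ may be assumed large.
Fix $\eta\in[1/n,1]$, to be chosen at the end.
Let $X_\eta$ be the set of points within distance $\eta$ of $X$.
For $w\in X_\eta$, define
\[
Y(w)=\{y\in X:\|y-w\|\le\eta\},\qquad\Phi(w)=\min_{Y(w)}L-L^*,\qquad V(r)=\vol\{\Phi\le r\}.
\]
The function $\Phi$ is convex and nonnegative.
It vanishes on a ball of radius $\eta$, while $X_\eta$ lies in a ball of radius 2.
So
\begin{equation}\label{eq:volume}
\vol(X_\eta)\le(2/\eta)^d\,V(0).
\end{equation}

\emph{Probes.}
A \emph{probe} at $w$ runs $m$ steps of projected stochastic gradient descent on $Y(w)$, with step size $2\eta/\sqrt m$.
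Let $x_t$ be the iterates and $g_t$ the answers, with averages $\bar x$ and $\bar g$.
The probe returns $\bar x$ and the convex function $\psi(w')=\min_{y\in Y(w')}\langle\bar g,y\rangle$ on $X_\eta$.
The online gradient descent bound \citep{Zin} gives $\frac1m\sum_t\langle g_t,x_t\rangle\le\psi(w)+2\eta/\sqrt m$.

Let $\xi_t$ be $g_t$ minus its conditional mean, and let $\omega\ge C\sqrt{d\ln(dn)/m}$ for a large absolute constant $C$.
By Azuma's inequality, with probability at least $1-n^{-2}$,
\[
\Big\|\frac1m\sum_t\xi_t\Big\|\le\frac\omega2\qquad\text{and}\qquad\Big|\frac1m\sum_t\langle\xi_t,x_1-x_t\rangle\Big|+\frac{2\eta}{\sqrt m}\le\frac{\eta\omega}2 .
\]
In this case the probe \emph{succeeds}.
Averaging the subgradient inequalities then gives, for all $y\in X$,
\[
L(y)-L(\bar x)\ge\langle\bar g,y\rangle-\psi(w)-\tfrac\omega2(\|y-x_1\|+\eta).
\]
Take $y$ to attain $\Phi(w')$, and then to attain $\Phi(w)$.
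Since $\bar x\in Y(w)$, we obtain
\begin{equation}\label{eq:probe}
\Phi(w')-\Phi(w)\ge\psi(w')-\psi(w)-\omega\quad\text{for all }w'\in X_\eta,\qquad L(\bar x)-L^*\le\Phi(w)+2\eta\omega .
\end{equation}

\emph{The algorithm.}
Let $\tau=1/(20d)$, $\alpha=\tau/(2d+2)$, $M=1+3/\alpha$, and $J=\alpha^{-d}d\ln(2n)$.
Choose $N=O_d(\log n)$ with $\Pr[\Bin(N,1/20)\le J]\le n^{-2}$.
Each probe uses $m=\lfloor n/(2N)\rfloor$ queries, so we may take $\omega=\omega_n=C_d\ln n/\sqrt n$ with $C_d\ge1$.

Start from $K=X_\eta$.
A \emph{round} at $w\in K$ probes $w$ and replaces $K$ by $\{w'\in K:\psi(w')\le\psi(w)+2\omega\}$.
It is a \emph{drop} if it removes at least an $\alpha^d$ fraction of the volume.
First perform $N$ rounds, each at a uniformly random point of the current $K$.
Then perform rounds at the centroid of the current $K$ until one is not a drop, and output the $\bar x$ of that round.
If this has not happened after $N$ more rounds, output any point of $X$.

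\emph{Analysis of the rounds.}
As long as the probes succeed, \eqref{eq:probe} shows that $K\supseteq\{\Phi\le\omega\}$.
By \eqref{eq:volume}, there are then at most $J<N$ drops.

Let $o$ be the centroid of $K$.
Call $w$ \emph{useful} if $w\in o+(1-\tau)(K-o)$ and $\Phi(w)>M\omega$.
We claim that, while the probes succeed, a round at a useful point is a drop.
Let $p$ be a subgradient of $\psi$ at the interior point $w$, and let $W=\max_K\langle p,\cdot\rangle-\min_K\langle p,\cdot\rangle$.
A minimizer $x^*$ of $L$ lies in $K$, and \eqref{eq:probe} gives
\[
W\ge\langle p,w-x^*\rangle\ge\psi(w)-\psi(x^*)>(M-1)\omega=3\omega/\alpha .
\]
Let $y$ maximize $\langle p,\cdot\rangle$ on $K$.
The Minkowski--Radon inequality for centroids states that $\langle p,y-o\rangle\ge W/(d+1)$ \citep[see][]{BF}.
So $\langle p,y-w\rangle\ge\tau W/(d+1)=2\alpha W$.
Every $w'\in y+\alpha(K-y)$ therefore has $\psi(w')-\psi(w)\ge\alpha W>3\omega$ and is removed.
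This set has volume $\alpha^d\vol(K)$, which proves the claim.

While $V(M\omega)<0.9\vol(K)$, a random point is useful with conditional probability at least $(1-\tau)^d-0.9\ge1/20$.
By the choice of $N$, with probability at least $1-(2N+1)n^{-2}\ge1-1/n$, all probes succeed and the final $K$ satisfies $V(M\omega)\ge0.9\vol(K)$.
Here ``final'' refers to the set at the start of the last round.
That round is not a drop, so its centroid has $\Phi(o)\le M\omega$.
By \eqref{eq:probe},
\begin{equation}\label{eq:always}
r_n\le(M+2)\omega_n+1/n .
\end{equation}

Suppose also that $V(\eta\omega)>\frac34V(M\omega)$.
Then the convex set $\{\Phi\le\eta\omega\}\subseteq K$ has volume greater than $0.675\vol(K)$.
A halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e<0.675$ of a convex body \citep{Gru}.
By separation, $\Phi(o)\le\eta\omega$.
Hence
\begin{equation}\label{eq:good}
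V(\eta\omega_n)>\tfrac34V(M\omega_n)\quad\Longrightarrow\quad r_n\le3\eta\omega_n+1/n .
\end{equation}

\emph{Choosing $\eta$.}
For $4^j\le\log n<4^{j+1}$, use $\eta=2^{-\lambda}$ with $\lambda=\lfloor0.4\cdot2^j/\sqrt d\rfloor$.
Fix a large $j$, and let $v(k)=V(2^{-k/2})$, which is nonincreasing.
The range $[4^j,4^{j+1}]$ contains $3d\lambda$ consecutive intervals of length $6\lambda$ with integer endpoints.
For large $\lambda$ we have $(4/3)^{3d\lambda}>2^{d(\lambda+1)}$.
By \eqref{eq:volume}, one of these intervals, say $[k-2\lambda,k+4\lambda]$, therefore has $v(k+4\lambda)>\frac34v(k-2\lambda)$.

Let $n=2^k$.
For $n\le n'\le4^\lambda n$ and large $j$, we have $\eta\omega_{n'}\ge2^{-(k+4\lambda)/2}$ and $M\omega_{n'}\le2^{-(k-2\lambda)/2}$.
So \eqref{eq:good} applies to $n'$.
For $n'>4^\lambda n$ we use \eqref{eq:always}, with $\omega_{n'}\le2^{1-\lambda}\omega_n$.
Since $\lambda\ge\frac15\sqrt{(\log n)/d}-1$, we conclude that
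\[
R_n=O_d\left(n^{-1/2}\,2^{-\frac15\sqrt{(\log n)/d}}\,\log n\right).
\]
This holds for one $n$ for each large $j$, and $1/5>1/6$.
\end{proof}

\section{Conclusion}

On a fixed distribution, the unavoidable Newsvendor regrets are those lying below a staircase, up to logarithmic factors.
Every polynomial rate strictly between $1/\sqrt n$ and $1/n$ occurs, but forcing one requires infinitely many modes.
With finitely many modes, polynomial flatness at the optimum makes the problem easier than the usual $1/n$ case.

Our results assume bounded demand, and we have not tested the algorithms at practical sample sizes.
The algorithm of Section~\ref{sec:convex} has constants that grow very quickly with $d$.
It remains open to remove the logarithmic gap in Corollary~\ref{cor:char}, and to find the sharp constant in Theorem~\ref{thm:convex}.

\end{document}
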